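# Do Neural Models Prefer to Be Near Their Submodels?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ribot, Alexandr and Seigal showed that, for many neural models, local minimizers of the distance to a typical target do not lie on a subnetwork. We ask how often they lie within distance ε of one. For a smooth submodel of codimension $c$ in a smooth model, this probability has order $\varepsilon^c$. In a shallow network with $p$ inputs, $m$ outputs and a monomial activation of large enough degree, removing one neuron gives $c=m+p$. We prove that, near a general point of this subnetwork, the probability has exact order $\varepsilon^{m+p(m-1)/2}$. Thus the subnetwork attracts local minimizers when there are one or two outputs, is neutral for three, and repels them for four or more. It always repels global minimizers. The attraction persists for deep networks, for several removed neurons, and for tanh, sigmoid and SiLU activations. We also find the exact order for multiple-token lightning self-attention.

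## 1 Introduction

Let $\mathcal F$ be the set of functions computed by an architecture, and let $\mathcal F'$ be a submodel, such as the functions that need one neuron fewer. Ribot et al. (2026) say that $\mathcal F$ has *proximity bias* toward $\mathcal F'$ if, for an open set of targets $h$, the distance from $h$ to $\mathcal F$ has a local minimizer in $\mathcal F'$. They rule this out for shallow multilayer perceptrons (MLPs), many deep ones, and most lower-rank attention models.

A network does not have to lie on $\mathcal F'$ to be pruned, however. It only has to be close. We therefore ask: *how likely is a random target to have a local minimizer within distance ε of the submodel?*

Symmetric matrices show why this is a different question. Let $\mathcal F$ be the symmetric $(p+1)\times(p+1)$ matrices of rank at most one, and let $\mathcal F'=\{0\}$, which has codimension $p+1$. There is no proximity bias. The best approximation of a Gaussian matrix $h$ is ε-small only when all eigenvalues of $h$ are, an event of probability of order $\varepsilon^{(p+1)(p+2)/2}$. But if the top eigenvalue $\mu$ is positive, with unit eigenvector $x$, then $\mu xx^\top$ is a local minimizer, however negative the other eigenvalues are. The probability that $0<\mu\le\varepsilon$ has order ε. The same submodel thus repels global minimizers and attracts local ones.

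### 1.1 Summary of contributions

We associate to a neuron with $p$ incoming and $m$ outgoing parameters the exponent
$$\lambda(m,p)=m+\frac{p(m-1)}2=(m+p)+\frac{p(m-3)}2 .$$
It is smaller than the codimension $m+p$ exactly when $m\le2$.

For shallow monomial networks, $\lambda$ is the exact exponent for a full neighborhood in function space, including the networks in which two neurons nearly coincide (Theorem 3.1). For deep networks with $j$ neurons removed from a hidden layer, the probability is at least of order $\varepsilon^{j\lambda}$ (Theorem 3.3). For the last hidden layer of a scalar-output network this is $\varepsilon^j$, however large the codimension. For attention, the exponent is determined by the model without a rank constraint (Theorem 4.1).

### 1.2 Related work

**Bias toward subnetworks.** Subnetworks give singular points of neural models and critical points of their parametrizations (Shahverdi et al., 2026; Kohn et al., 2026). The closest works are Ribot et al. (2026) and Grill et al. (2026), which use Voronoi cells (Cifuentes et al., 2022) to decide whether a locus contains minimizers with positive probability. For monomial networks of widths $(2,2,1)$, Grill et al. show that parameters with proportional neurons are local minimizers in parameter space for a full-dimensional set of targets, while parameters with a zero outgoing weight are not. These results concern the locus itself. We determine rates near it, for local minimizers in function space.

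**Embedded critical points.** Fukumizu and Amari (2000) construct local minima of scalar-output networks by duplicating a neuron. Fukumizu et al. (2019) show that, with several outputs, a mixed block of the Hessian can turn these points into saddles. Our upper bounds use a quantitative form of this obstruction.

**Tubes and random fields.** Volumes of tubes around singular varieties are bounded in terms of codimension (Basu and Lerario, 2021). We measure the Voronoi cell of a tube. For a single neuron, this amounts to studying low local maxima of a $\chi^2$-type random field. Stationary points of $\chi^2$ fields are analyzed with the Kac–Rice formula by Worsley (1994) and Bloomfield et al. (2016).

## 2 Attraction and repulsion

Let $\mathcal F'\subset\mathcal F$ lie in a finite-dimensional inner product space $\mathcal H$, and let $\ell_h(f)=\|h-f\|^2$. For $S\subseteq\mathcal F$, the sets $\operatorname{Vor}_{\mathcal F}(S)$ and $\operatorname{Vor}^{\rm loc}_{\mathcal F}(S)$ consist of the targets $h$ for which $\ell_h|_{\mathcal F}$ has a global, respectively local, minimizer in $S$.

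Fix a nondegenerate Gaussian measure $\gamma$ on $\mathcal H$. Its mean is arbitrary, so the target may be a teacher network plus noise. For an open set $U\subseteq\mathcal H$, put
$$S_\varepsilon=\{f\in\mathcal F\cap U:\operatorname{dist}(f,\mathcal F')\le\varepsilon\},$$
$$P_U(\varepsilon)=\gamma\big(\operatorname{Vor}_{\mathcal F}(S_\varepsilon)\big),\qquad P^{\rm loc}_U(\varepsilon)=\gamma\big(\operatorname{Vor}^{\rm loc}_{\mathcal F}(S_\varepsilon)\big).$$
The symbols $O$, $\gtrsim$ and $\asymp$ refer to $\varepsilon\to0$, with constants that may depend on the model, $\gamma$ and $U$.

**Definition 2.1.** Let $c=\dim\mathcal F-\dim\mathcal F'$. In $U$, the submodel *attracts* local minimizers if $P_U^{\rm loc}(\varepsilon)/\varepsilon^c\to\infty$. It is *neutral* if $P_U^{\rm loc}(\varepsilon)\asymp\varepsilon^c$, and it *repels* them if $P_U^{\rm loc}(\varepsilon)/\varepsilon^c\to0$. For global minimizers we use $P_U$ instead.

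Proximity bias is the extreme case in which the probability does not tend to zero.

The next definition abstracts a network with $j$ nearly inactive neurons. The $i$-th has incoming weights $w_i$ and outgoing weights $v_i$, and $\theta$ collects all other parameters.

**Definition 2.2.** A *ruled chart* is a smooth map $\Phi(\theta,w,v)$ into $\mathcal H$, defined near a base point $(\theta_0,w_0,0)\in\mathbb R^N\times(\mathbb R^p)^j\times(\mathbb R^m)^j$, such that $\partial_{w_i}\Phi=0$ whenever $v_i=0$. Then
$$g(\theta)=\Phi(\theta,w,0),\qquad E_i(\theta,w_i)=\partial_{v_i}\Phi(\theta,w,0):\mathbb R^m\to\mathcal H$$
depend only on the variables shown. We write $\partial_aE_i$ for the derivative in the $a$-th coordinate of $w_i$, and consider two conditions at the base point.

- **(R1)** The $N+jm+jmp$ vectors $\partial_{\theta_k}g$, $E_ie_l$, $\partial_aE_ie_l$ are linearly independent. Denote their span by $Y$.
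- **(R2)** There are unit vectors $u_i\in\mathbb R^m$ such that $\sum_{i,a,b}M^i_{ab}\,\partial_a\partial_bE_iu_i\notin Y$ whenever $M^1,\dots,M^j$ are positive semidefinite and not all zero.

A *box* is a product of open balls centered at the components of the base point.

**Theorem 2.3.** *Let $\Phi$ be a ruled chart satisfying (R1), and let $B$ be a sufficiently small box. The set of $h$ for which $\ell_h\circ\Phi$ has a local minimizer in $B$ with $|v|\le\varepsilon$ has measure $O(\varepsilon^{j\lambda(m,p)})$. If (R2) also holds, its measure is $\asymp\varepsilon^{j\lambda(m,p)}$, even if we require $d\Phi$ to be injective at the minimizer.*

*Proof idea.* Take $j=1$. Criticality in $v$ imposes $m$ constraints of width ε on $h$. The $ww$ block of the Hessian is $O(\varepsilon)$, so at a minimum the $mp$ entries of the $vw$ block are $O(\sqrt\varepsilon)$. These constraints are stable when $w$ moves by $\sqrt\varepsilon$, so there are about $\varepsilon^{-p/2}$ positions to try. The product is $\varepsilon^m\varepsilon^{mp/2}\varepsilon^{-p/2}$. See Appendix A. ∎

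The case $p=0$, $j=1$, $m=c$ shows that a smooth submodel of a smooth model is neutral. Attraction and repulsion are therefore effects of singular geometry.

## 3 Multilayer Perceptrons

Our MLPs have biases and a linear last layer. For monomial activations we take $\mathcal H=\operatorname{span}\mathcal F$, with any inner product.

### 3.1 Shallow Networks

**Theorem 3.1.** *Let $\mathcal F$ be the model with architecture $(p,r,m)$ and activation $t^R$, where $R\ge2r+1$. Let $\mathcal F'$ be the submodel of width $r-1$. Suppose that $f_0\in\mathcal F'$ cannot be computed with fewer than $r-1$ hidden neurons. Then $c=m+p$ and, for every sufficiently small ball $U$ centered at $f_0$,*
$$P^{\rm loc}_U(\varepsilon)\asymp\varepsilon^{\,m+p(m-1)/2}.$$

*Proof idea.* A function near $f_0$ has a small extra neuron, a neuron that is nearly constant, or two neurons that nearly coincide. In the last two cases the weights may diverge. Passing to divided differences and moments turns all three cases into ruled charts with the same $m$ and $p$. See Appendix B.1. ∎

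The theorem gives the following transition.

| Outputs | $m=1$ | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|---|
| $\lambda-c$ | $-p$ | $-p/2$ | $0$ | $p(m-3)/2$ |
| Submodel | attracts | attracts | is neutral | repels |

Global minimizers have no such transition. They are close to a subnetwork only if the target is.

**Proposition 3.2.** *In the setting of Theorem 3.1, there is a constant $C$ such that $\operatorname{dist}(h,\mathcal F')\le C\operatorname{dist}(f,\mathcal F')$ whenever $f$ is a global minimizer of $\ell_h|_{\mathcal F}$. Hence $P_U(\varepsilon)=O(\varepsilon^{\dim\mathcal H-\dim\mathcal F'})$, which is both $o(\varepsilon^c)$ and $o(P^{\rm loc}_U(\varepsilon))$.*

*Proof idea.* A spare neuron removes a fixed fraction of any residual, as in greedy approximation (Jones, 1992). See Appendix B.1. ∎

### 3.2 Deep Networks

Let $\mathcal F$ have architecture $(d_0,\dots,d_L)$, $L\ge2$, with activation $\rho$ in every hidden layer. Let $\mathcal F'$ be obtained by removing $j$ neurons from hidden layer $k$, where $1\le j<d_k$. Put $m=d_{k+1}$. We consider two settings.

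1. The activation is $t^R$, with $R$ sufficiently large in terms of the architecture. We remove the scaling symmetry by setting the first incoming weight of each hidden neuron to $1$. Here $p=d_{k-1}$.
2. The activation is tanh, sigmoid or SiLU. The functions are restricted to a dataset $\Omega$, so $\mathcal H=\mathbb R^{\Omega\times d_L}$. The size of $\Omega$ is sufficiently large in terms of the architecture, and $\Omega$ lies outside a null set. Here $p=d_{k-1}+1$.

In both settings the parametrization $\Phi(\theta,w,v)$ is a ruled chart, where $\theta$ is the parameter of the subnetwork.

**Theorem 3.3.** *In either setting, $c=j(m+p)$. For almost every $\theta_0$ there is $w_0$ such that, for every sufficiently small box $B$,*
$$\gamma\Big(\operatorname{Vor}^{\rm loc}_{\mathcal F}\big(\Phi(B\cap\{|v|\le\varepsilon\})\big)\Big)\asymp\varepsilon^{j\lambda(m,p)}.$$
*Consequently $P_U^{\rm loc}(\varepsilon)\gtrsim\varepsilon^{j\lambda(m,p)}$ for every neighborhood $U$ of $g(\theta_0)$, and $\mathcal F'$ attracts local minimizers whenever $d_{k+1}\le2$.*

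*Proof idea.* For almost all weights, the variations contributed by different neurons of a layer lie in independent subspaces. Conditions (R1) and (R2) follow by removing one layer at a time. See Appendix B.2. ∎

## 4 Lightning Self-Attention

For $X\in\mathbb R^{d\times t}$, $A\in\mathbb R^{d\times d}$ and $V\in\mathbb R^{d'\times d}$, let $\phi(A,V)(X)=VXX^\top AX$. The model $\mathcal X_a=\{\phi(A,V):\operatorname{rank}A\le a\}$ lies in the space of cubic maps, which we equip with any inner product.

**Theorem 4.1.** *Let $t>1$ and $2\le s<a\le d$, and take $\mathcal F=\mathcal X_a$, $\mathcal F'=\mathcal X_s$. Let $f_0=\phi(A_0,V_0)$ with $\operatorname{rank}A_0=s$ and $V_0\ne0$. For every sufficiently small ball $U$ centered at $f_0$,*
$$P_U^{\rm loc}(\varepsilon)\asymp P_U(\varepsilon)\asymp\varepsilon^{(d-s)^2}.$$
*Since $c=(d-s)^2-(d-a)^2$, the submodel repels both kinds of minimizers if $a<d$, and is neutral if $a=d$.*

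*Proof idea.* At a local minimizer, the gradient in $A$ is bounded by a multiple of the $a$-th singular value of $A$. So the minimizer is nearly critical for $\mathcal X_d$. See Appendix C. ∎

## 5 Discussion

The geometry of a neural model can favor nearly inactive neurons even when it has no proximity bias. This preference is a property of local minimizers, and in Theorem 3.1 its direction depends only on the number of outgoing weights. Our results give orders in ε for a fixed architecture. They do not estimate the constants or the basins of attraction under training.

For deep networks, and for $j\ge2$, we prove the upper bound only inside a ruled chart, so we do not claim repulsion in those cases. Extending Theorem 3.1 to $j\ge2$ requires control of collisions among three or more neurons. It remains open whether the exponent is still $j\lambda(m,p)$.

# Supplementary Materials

## A Proofs for Ruled Charts

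**Proof of Theorem 2.3.** Write $\mathcal L=\frac12\ell_h\circ\Phi$ and $n=\dim\mathcal H$. Take $B$ so small that (R1) holds throughout its closure.

*Upper bound.* Put $K=1+\|h\|$. The derivatives of $\mathcal L$ of orders one to three are $O(K)$ on $B$. Let $(\theta,w,v)\in B$ be a local minimizer with $|v|\le\varepsilon$. The gradient vanishes there, and comparison with $(\theta,w,0)$ gives
$$\langle h-g,\partial_{\theta_k}g\rangle=O(K\varepsilon),\qquad\langle h-g,E_ie_l\rangle=O(K\varepsilon).\tag{1}$$
The derivative $\partial_{w_{ia}}^2\mathcal L$ vanishes when $v_i=0$, so it is $O(K\varepsilon)$. The Hessian is positive semidefinite, hence
$$(\partial_{w_{ia}}\partial_{v_{il}}\mathcal L)^2\le\partial^2_{w_{ia}}\mathcal L\cdot\partial^2_{v_{il}}\mathcal L=O(K^2\varepsilon).$$
Comparing again with $v=0$,
$$\langle h-g,\partial_aE_ie_l\rangle=O(K\sqrt\varepsilon).\tag{2}$$

Estimates (1) and (2) remain true, with larger constants, when $\theta$ moves by ε and $w$ moves by $\sqrt\varepsilon$. For the second estimate in (1), this follows from Taylor's formula in $w_i$ together with (2). They therefore hold at one of $O(\varepsilon^{-N-jp/2})$ fixed grid points $(\theta,w)$.

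At a grid point, the left sides of (1) and (2) are affine in $h$, and their linear parts are uniformly independent by (R1). So the targets with $\|h\|\le T$ that satisfy these estimates have Lebesgue measure $O((1+T)^n\varepsilon^{N+jm+jmp/2})$. Summing over the shells $T-1\le\|h\|\le T$ gives Gaussian measure $O(\varepsilon^{N+jm+jmp/2})$. Multiplying by the number of grid points proves the upper bound.

*Lower bound.* The sums in (R2) with $\sum_i\operatorname{tr}M^i=1$ form a compact convex set disjoint from $Y$. By separation, there is $\nu\perp Y$ for which all the matrices $(\langle\nu,\partial_a\partial_bE_iu_i\rangle)_{a,b}$ are negative definite.

Let $h_0=g(\theta_0)+\nu$, and let $\mathbf H$ be the Hessian of $\mathcal L$ in $(\theta,v)$ at the base point for this target. For $\nu=0$ it is a nonsingular Gram matrix. We scale $\nu$ down so that $\mathbf H\succ0$.

For $h$ near $h_0$, the implicit function theorem gives a critical point $\theta^*(h)$ of $\ell_h\circ g$ with $\theta^*(h_0)=\theta_0$. Put
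$$\psi_i(h,w_i)=E_i(\theta^*,w_i)^\top\big(h-g(\theta^*)\big)=-\partial_{v_i}\mathcal L(\theta^*,w,0).$$
The same theorem gives a critical point $w_i^*(h)$ of $u_i^\top\psi_i(h,\cdot)$ with $w^*(h_0)=w_0$. Define
$$\Gamma_0(h)=\big(\psi_i(h,w_i^*)\big)_i\in\mathbb R^{jm},\qquad\Gamma_1(h)=\big(\partial_a\psi_i(h,w_i^*)\big)_{i,a}\in\prod_i(u_i^\perp)^p.$$
Both maps vanish at $h_0$.

The map $(\Gamma_0,\Gamma_1)$ is a submersion at $h_0$. Indeed, let $\dot h$ be orthogonal to all $\partial_{\theta_k}g$ and $\partial_aE_iu_i$. Differentiating the defining equations gives $d\theta^*(\dot h)=0$, and then $dw^*(\dot h)=0$. The differential thus sends $\dot h$ to $(E_i^\top\dot h,\ \partial_aE_i^\top\dot h)_{i,a}$, and these vectors fill the target space by (R1).

Let $u=(u_1,\dots,u_j)$, and define $\alpha_0$ and $y$ by $\mathbf H(\alpha_0,u)=(0,y)$. For each fixed small $\tau>0$, the set
$$G_\varepsilon=\{h:\ \|h-h_0\|<\tau,\ \ |\Gamma_0(h)-\varepsilon y|<\tau\varepsilon,\ \ |\Gamma_1(h)|<\tau\sqrt\varepsilon\}$$
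has measure $\gtrsim\varepsilon^{jm+jp(m-1)/2}$, by the submersion property. For $h\in G_\varepsilon$, Taylor expansion in $(\theta,v)$ and then in $w$ gives
$$\varepsilon^{-2}\big[\mathcal L(\theta^*+\varepsilon\alpha,\,w^*+\sqrt\varepsilon\,\xi,\,\varepsilon\beta)-\mathcal L(\theta^*,w^*,0)\big]=\Lambda(\alpha,\xi,\beta)+O(\tau+\sqrt\varepsilon)$$
uniformly on bounded sets, where
$$\Lambda=\tfrac12(\alpha,\beta)^\top\mathbf H(\alpha,\beta)-\beta^\top y-\tfrac12\sum_{i,a,b}\langle\nu,\partial_a\partial_bE_i\beta_i\rangle\,\xi_{ia}\xi_{ib}.$$

The point $(\alpha_0,0,u)$ is critical for $\Lambda$. The Hessian there is block diagonal and positive definite, by the choice of $\nu$. Fix a small closed ball around this point on which every $\beta_i\neq0$, and on whose boundary $\Lambda$ exceeds its value at the center. If $\tau$ and then ε are small, the rescaled loss attains its minimum over this ball in the interior.

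Every $h\in G_\varepsilon$ therefore has a local minimizer in $B$ with $|v|=O(\varepsilon)$ and all $v_i\ne0$. Since $\partial_{w_{ia}}\Phi=\partial_aE_iv_i+O(|v_i||v|)$, condition (R1) makes $d\Phi$ injective there. Rescaling ε by a constant completes the proof. ∎

The next lemma transfers these minimizers to function space. *Definable* refers to the real exponential field, which is o-minimal (Wilkie, 1996). Every model in this paper is definable. We use $C^1$ cell decomposition and dimension theory for definable sets (van den Dries, 1998, Chapters 4 and 7).

**Lemma A.1.** *Let $\mathcal F$ be definable of dimension $D$, and let $\Phi$ be a smooth definable map from an open subset of $\mathbb R^D$ into $\mathcal F$. For almost every $h$, each local minimizer $\vartheta$ of $\ell_h\circ\Phi$ at which $d\Phi$ is injective maps to a local minimizer of $\ell_h|_{\mathcal F}$.*

*Proof.* By cell decomposition, $\mathcal F$ is locally a $D$-dimensional $C^1$ submanifold outside a definable set $Z$ with $\dim Z<D$. If $\Phi(\vartheta)\notin Z$, then $\Phi$ maps neighborhoods of $\vartheta$ onto neighborhoods in $\mathcal F$, and the conclusion holds.

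The points of $\Phi^{-1}(Z)$ at which $d\Phi$ is injective form a set of dimension less than $D$. Each is critical only for the targets in an affine space of dimension $n-D$. These targets form a definable set of dimension less than $n$, which is null. ∎

## B Proofs for Multilayer Perceptrons

### B.1 Shallow MLPs

We identify the polynomial $(\langle a,x\rangle+b)^R$ with the functional that evaluates forms of degree $R$ at $(b,a)$. Up to a scalar, a nonzero neuron is then a point $y\in\mathbb P^p$, and the constant function is a fixed point $o$. In an affine chart of $\mathbb P^p$, a neuron is the evaluation $\delta_y$ on polynomials of degree at most $R$. Thus $\mathcal F$ consists of the sums
$$b\,\delta_o+\sum_{i=1}^rA_i\delta_{y_i},\qquad b,A_i\in\mathbb R^m.$$
We call the $y_i$ *atoms*. By allowing zero coefficients, we may always take $o,y_1,\dots,y_r$ to be distinct.

We use Hermite interpolation in the following form. The derivatives of orders at most $k_i$ at distinct points $y_i$ are linearly independent functionals whenever $\sum_i(k_i+1)\le R+1$. Every application below has $\sum_i(k_i+1)\le2r+2$.

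Write $f_0=b_0\delta_o+\sum_{i<r}a_i\delta_{z_i}$. By hypothesis, the $a_i$ are nonzero and $o,z_1,\dots,z_{r-1}$ are distinct. Fix an affine chart containing these points. Let
$$g(\theta)=b\,\delta_o+\sum_{i<r}A_i\delta_{y_i},\qquad\theta=(b,(A_i,y_i)_{i<r}),$$
and let $\theta_0$ be the parameter of $f_0$. The image of $dg$ at $\theta_0$ is spanned by $\mathbb R^m\delta_o$, the spaces $\mathbb R^m\delta_{z_i}$, and the vectors $a_i\partial_e\delta_{z_i}$ with $e\in\mathbb R^p$. For $\sigma\in\mathbb R$ and a unit vector $\omega\in\mathbb R^p$, define the divided differences
$$\Delta_k(z,\sigma,\omega)=\sum_{i=k}^R\frac{\sigma^{i-k}}{i!}\,\partial_\omega^i\delta_z .$$
If $\sigma\neq0$, then $\Delta_1=(\delta_{z+\sigma\omega}-\delta_z)/\sigma$.

We construct three kinds of ruled charts. Each has $j=1$, with $w$ of dimension $p$ and $v$ of dimension $m$.

**(a) A separate neuron.** Let $\Phi=g(\theta)+v\delta_w$, based at any $w_0\in\mathbb P^p$ other than $o$ and the $z_i$. Here $\delta_w$ is taken in any affine chart containing $w_0$. Interpolation to order two at $w_0$ gives (R1) and (R2).

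**(b) A nearly constant neuron.** Let $w=(\sigma,\omega)$ and $\Phi=g(\theta)+v\,\Delta_1(o,\sigma,\omega)$. This lies in $\mathcal F$ when $\sigma\ne0$. At $\sigma=0$, the functional $\Delta_1$ and its $w$-derivatives are $\partial_\omega\delta_o$, $\frac12\partial_\omega^2\delta_o$, and $\partial_e\delta_o$ for $e\perp\omega$. So (R1) holds.

**(c) Two neurons near $z_i$.** Take $i=1$, and order the outputs so that the first coordinate of $a_1$ is nonzero. Rename $(A_1,y_1)$ as $(P,z)$. Let $w=(\sigma,\omega)$ and $v=(t,\beta)$, where $t\in\mathbb R$ and $\beta\in\mathbb R^m$ has first coordinate zero. Define
$$M_0=P,\qquad M_1=\beta,\qquad M_{k+2}=\sigma M_{k+1}+tM_k .$$
Obtain $\Phi$ from $g$ by replacing the term $P\delta_z$ with $\sum_{k\le R}M_k\,\partial_\omega^k\delta_z/k!$. At $v=0$ nothing changes, so $\Phi$ is a ruled chart.

If $\sigma^2+4t>0$, then $s^2-\sigma s-t$ has distinct real roots $s_1,s_2$, and $M_k=B_1s_1^k+B_2s_2^k$ for some $B_1,B_2\in\mathbb R^m$. The new term is then
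$$B_1\delta_{z+s_1\omega}+B_2\delta_{z+s_2\omega},\tag{3}$$
so $\Phi$ takes values in $\mathcal F$ on this open set.

Linearizing the recurrence in $v$ gives $E(t,\beta)=tP\Delta_2+\beta\Delta_1$. To check (R1) at $\sigma=0$, use the basis $P,e_2,\dots,e_m$ of $\mathbb R^m$, and let $e$ run over a basis of $\omega^\perp$. Up to nonzero scalars, the vectors in (R1) supported at $z$ are
$$P\cdot\{1,\ \partial_\omega,\ \partial_e,\ \partial_\omega^2,\ \partial_\omega\partial_e,\ \partial_\omega^3\}\,\delta_z,\qquad e_l\cdot\{1,\ \partial_\omega,\ \partial_e,\ \partial_\omega^2\}\,\delta_z\quad(l\ge2).$$
Interpolation to order three at $z$ gives (R1).

By compactness of the sphere, there is $\sigma_0>0$ such that (R1) holds in (b) and (c) whenever $|\sigma|\le\sigma_0$. Shrink $\sigma_0$ so that the closed balls of this radius around $o$ and the $z_i$ are disjoint. Let $\mathcal K$ be the compact family of base points given by $|\sigma|\le\sigma_0$ in (b) and (c), and by the complement of the open balls in (a).

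Cover $\{\theta_0\}\times\mathcal K\times\{0\}$ by finitely many boxes to which Theorem 2.3 applies. Since $\partial_{(\theta,v)}\Phi$ is injective, we can choose the boxes so that, for some constant $C$,
$$|v|\le C\,\|\Phi(\theta,w,v)-g(\theta')\|\tag{4}$$
whenever $(\theta,w,v)$ and $(\theta',w,0)$ lie in the same box.

**Lemma B.1.** *Near $f_0$, the submodel $\mathcal F'$ is the image under $g$ of a small neighborhood of $\theta_0$. Every $f\in\mathcal F$ sufficiently close to $f_0$ equals $\Phi(\vartheta)$ for a point $\vartheta=(\theta,w,v)$ in one of the boxes, where $|v|\le C\operatorname{dist}(f,\mathcal F')$ and $\Phi$ maps a neighborhood of $\vartheta$ into $\mathcal F$.*

*Proof.* It suffices to prove the claims along a subsequence of any sequence $f_n\to f_0$ in $\mathcal F$. Pass to a subsequence along which the atoms $y_{n,i}$ converge in $\mathbb P^p$.

Each $z_i$ is one of the limits. Suppose, for example, that $z_1$ is not. Multiplying linear forms gives forms $q_n$ of degree $R$ that vanish at $o$, at all $y_{n,i}$ and at $z_2,\dots,z_{r-1}$, and that converge to a form $q$ with $q(z_1)\ne0$. Then $0=f_n(q_n)\to a_1q(z_1)\ne0$, a contradiction.

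Renumber so that $y_{n,i}\to z_i$ for $i<r$. We will use repeatedly that, if a family of vectors converges to an independent family, then the coefficients of any convergent linear combination converge. If $f_n\in\mathcal F'$, the argument above applies with $r-1$ atoms and gives $f_n=g(\theta_n)$ with $\theta_n\to\theta_0$. This proves the first claim.

In general, let $y_*=\lim y_{n,r}$. If $y_*$ lies outside the open balls, then $A_{n,r}\to0$ and we use chart (a).

Suppose that $y_*$ lies in the ball around $z_1$. Write $y_{n,r}=y_{n,1}+\tau_n\omega_n$ with $\tau_n>0$. We may assume that $\tau_n\to\tau<\sigma_0$ and that $\omega_n$ converges. The contribution of these two atoms can be written as
$$P_n\delta_{y_{n,1}}+Q_n\Delta_1(y_{n,1},\tau_n,\omega_n).$$
Whether or not $\tau=0$, the limiting functionals are independent of each other and of the remaining ones. So $P_n\to a_1$, $Q_n\to0$, and the other coefficients converge to those of $f_0$. Put $s_1=-(Q_n)_1/(P_n)_1$ and $s_2=s_1+\tau_n$. By (3), $f_n$ lies in chart (c) with
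$$z=y_{n,1}-s_1\omega_n\to z_1,\quad\sigma=s_1+s_2\to\tau,\quad t=-s_1s_2\to0,\quad\beta=s_1P_n+Q_n\to0 .$$
The first coordinate of $\beta$ is zero, and $\sigma^2+4t=\tau_n^2>0$. The other $z_i$ are treated in the same way. If $y_*$ lies in the ball around $o$, the same decomposition, with $o$ in place of $y_{n,1}$, gives chart (b) with $\sigma=\tau_n\ne0$ and $v=Q_n\to0$.

In every case the chart parameters converge to a point of $\{\theta_0\}\times\mathcal K\times\{0\}$, so they eventually lie in one box. Finally, suppose that $|v_n|>C\operatorname{dist}(f_n,\mathcal F')$ infinitely often. Then there are $f_n'\in\mathcal F'$ with $C\|f_n-f_n'\|<|v_n|\to0$. By the first claim, $f_n'=g(\theta_n')$ with $\theta'_n\to\theta_0$. This contradicts (4). ∎

**Proof of Theorem 3.1.** Counting atoms and coefficients gives $\dim\mathcal F\le m+r(m+p)$ and $\dim\mathcal F'\le m+(r-1)(m+p)$. Both are equalities by (R1) in chart (a). Hence $c=m+p$.

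By Lemma B.1, a local minimizer in $S_\varepsilon$ pulls back to a local minimizer with $|v|\le C\varepsilon$ in one of finitely many boxes. Theorem 2.3 gives the upper bound.

For the lower bound, take a small box $B$ in chart (a) with $\Phi(B)\subseteq U$. On it, $\operatorname{dist}(\Phi,\mathcal F')=O(|v|)$. Apply Theorem 2.3 and Lemma A.1. ∎

**Proof of Proposition 3.2.** The set $\mathcal C$ of single-neuron functions is closed under real scaling and spans $\mathcal H$. Hence
$$\kappa=\min_{\|\nu\|=1}\ \sup\{\langle\nu,\chi\rangle:\chi\in\mathcal C,\ \|\chi\|=1\}>0 .$$
For any $f'\in\mathcal F'$ we have $f'+\mathcal C\subseteq\mathcal F$, so $\|h-f\|\le\sqrt{1-\kappa^2}\,\|h-f'\|$. The triangle inequality gives $\|h-f'\|\le2\kappa^{-2}\|f-f'\|$, which is the first claim.

Thus $\operatorname{Vor}_{\mathcal F}(S_\varepsilon)$ lies in an $O(\varepsilon)$-tube around a piece of $\mathcal F'$, which is smooth by Lemma B.1. This bounds $P_U$. Finally, (R1) and (R2) give $\dim\mathcal H-\dim\mathcal F'>m+mp\ge\max\{c,\lambda(m,p)\}$. ∎

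### B.2 Deep MLPs

We first separate one neuron from a given space of functions. The use of complex poles for this purpose goes back to Fefferman (1994) and Fukumizu (1996).

**Lemma B.2.** *Let $T$ and $X$ be finite-dimensional spaces of real-analytic functions on $\mathbb R^{d_0}$, and let $y$ be a nonconstant real-analytic function.*

1. *If $R-2\ge\dim T$, then $T\cap(y+t)^{R-2}X=0$ for some $t\in\mathbb R$.*
2. *If $\rho$ is tanh, sigmoid or SiLU, there is $q=sy+t$ such that $\chi_0\rho(q)+\chi_1\rho'(q)+\chi_2\rho''(q)\in T$ with $\chi_i\in X$ forces $\chi_0=\chi_1=\chi_2=0$.*

*Proof.* (1) Choose finitely many points on which evaluation is injective on $T$, and a polynomial curve through them. The Wronskian of a basis of $T$ along this curve is nonzero at some point. There, every nonzero element of $T$ vanishes along the curve to order less than $\dim T$. Choose $t$ so that $y+t$ vanishes at that point.

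(2) Choose $x_0$ with $dy\ne0$. Use $\zeta=y-y(x_0)$ as one of the coordinates $(\zeta,x')$ on a complex polydisc to which $T$ and $X$ extend holomorphically. Suppose that the claim fails for $q=s\zeta$ for every $s\in\mathbb N$. Let $\chi^{(s)}\in X$ be the last nonzero coefficient in a relation, normalized to have norm one. The relation extends meromorphically to the polydisc.

The function $\rho$ has infinitely many poles $\pi$, and differentiation raises their order. So $\chi^{(s)}$ vanishes on each hypersurface $\zeta=\pi/s$ that meets the polydisc. A subsequence of $\chi^{(s)}$ converges to some $\chi\ne0$. By Hurwitz's theorem, $\chi(\cdot,x')$ vanishes to infinite order at $0$ for every $x'$. Thus $\chi=0$, a contradiction. ∎

**Proof of Theorem 3.3.** We verify (R1) and (R2) for functions on $\mathbb R^{d_0}$, and pass to $\Omega$ at the end.

*Choice of weights.* Let $\eta^{(i)}$ be the outputs of layer $i$ of the subnetwork, with $\eta^{(0)}=x$. Let $V_i$ be the span of $1$ and the entries of $\eta^{(i)}$. Write $q_a\in V_{i-1}$ for the pre-activations in hidden layer $i$, including those of the removed neurons when $i=k$. Starting from $Z_0=V_0$, define
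$$X_i=\operatorname{span}(V_{i-1}Z_{i-1}),\qquad Z_i=\mathbb R+\sum_aS_a .$$
Here $S_a=q_a^{R-2}X_i$ in setting 1, and $S_a=\rho(q_a)X_i+\rho'(q_a)X_i+\rho''(q_a)X_i$ in setting 2. We have $V_i\subseteq Z_i$, and $\dim Z_i$ is bounded in terms of the architecture alone.

Call layer $i$ *good* if the spanning family of $Z_i$ given by $1$ and these multiples of a basis of $X_i$ is linearly independent. In that case, $1$ and the entries of $\eta^{(i)}$ are independent.

Suppose that the earlier layers are good. Applying Lemma B.2 one neuron at a time, with $y=\eta^{(i-1)}_1$, gives weights for which layer $i$ is good. Goodness is the nonvanishing of a Gram determinant that is analytic in these weights, so it holds for almost all of them. By Fubini's theorem, for almost every $(\theta_0,w_0)$, all layers are good and all weights of the subnetwork are nonzero.

In setting 1 we impose one more condition on each removed neuron $b$:

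$(\ast)$ every element of $V_{k-1}$ that vanishes on the real zero set of $q_b$ is a multiple of $q_b$.

This holds on a nonempty open set of weights. Indeed, $\dim V_{k-1}=p+1$. Restrict $V_{k-1}$ injectively to a curve, as in Lemma B.2. On a short interval around a point where the Wronskian is nonzero, every nonzero element has at most $p$ zeros, counted with multiplicity. The elements with $p$ simple zeros in this interval form a nonempty open cone, and each is determined by these zeros up to scale. So for almost every $\theta_0$, we can choose $w_0$ such that all layers are good and $(\ast)$ holds.

*Independence.* Let $V_i^\circ$ be the space of variations of a hidden pre-activation produced by its own weights. It equals $V_i$ in setting 2. In setting 1 it is spanned by $1$ and the features other than the first, so it does not contain the pre-activation itself.

Fix any unit vectors $u_b$. Suppose that a linear combination of the vectors in (R1), plus a sum as in (R2) with $M^b\succeq0$, is zero. We must show that all coefficients and all $M^b$ vanish. By the chain rule, this combination is the output $\dot q^{(L)}$ of the linearized network, given by $\dot q^{(1)}=\dot W_1x+\dot b_1$ and
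$$\dot q^{(i+1)}=\dot b_{i+1}+\dot W_{i+1}\eta^{(i)}+W_{i+1}\big(\rho'(q^{(i)})\odot\dot q^{(i)}\big)+\mathbf 1_{i=k}\sum_b\zeta_b .$$
Here $q^{(i)}$ lists the pre-activations of the retained neurons, and the removed neuron $b$ contributes
$$\zeta_b=\rho(q_b)\,\dot v_b+\rho'(q_b)\,\psi_b+\rho''(q_b)\,Q_bu_b .$$
The vectors $\dot v_b\in\mathbb R^m$ and $\psi_b\in(V^\circ_{k-1})^m$ encode the coefficients of $E_be_l$ and $\partial_aE_be_l$. The function $Q_b$ is the sum of squares of elements of $V_{k-1}^\circ$ with Gram matrix $M^b$. By induction, the entries of $\dot q^{(i+1)}$ lie in $Z_i$.

Suppose that these entries lie in $V_i$, as they do for $\dot q^{(L)}=0$. Compare components in the direct sum $Z_i$. For a retained neuron $a$, we get $\rho'(q_a)\dot q_a\in\mathbb R\rho(q_a)$. This means $\dot q_a\in\mathbb Rq_a$ in setting 1, and $\dot q_a=0$ in setting 2. For a removed neuron, we get $\zeta_b=0$. In particular, the entries of $\dot q^{(i)}$ lie in $V_{i-1}$, so the argument descends through all the layers.

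Now ascend from the first layer. If the variations in the earlier layers vanish, then each $\dot q_a$ in hidden layer $i$ lies in $V_{i-1}^\circ$. Together with the previous paragraph, this gives $\dot q_a=0$ in both settings. Independence of the features gives $\dot W_i=0$ and $\dot b_i=0$. The same holds for the output layer, since $\dot q^{(L)}=0$.

It remains to use $\zeta_b=0$. In setting 2, goodness gives $\dot v_b=0$, $\psi_b=0$ and $Q_b=0$. In setting 1, we have
$$q_b^2\dot v_b+Rq_b\psi_b+R(R-1)Q_bu_b=0 .$$
So $Q_b$ vanishes on the real zero set of $q_b$. By $(\ast)$, it is a sum of squares of elements of $V^\circ_{k-1}\cap\mathbb Rq_b=0$. Then $q_b\dot v_b+R\psi_b=0$, which forces $\dot v_b=0$ and $\psi_b=0$. In both settings, $Q_b=0$ and $M^b\succeq0$ imply $M^b=0$. This proves (R1) and (R2).

*Conclusion.* In setting 2, the vectors in (R1) and (R2) span a space of analytic maps whose dimension is bounded in terms of the architecture. Evaluation on almost every $\Omega$ of at least that size is injective on this space, since almost every additional point lowers the dimension of a nonzero kernel. By Fubini's theorem, for almost every such $\Omega$, both conditions hold in $\mathbb R^{\Omega\times d_L}$ at almost every $(\theta_0,w_0)$.

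The images of $g$ and $\Phi$, taken over all parameters, are dense in $\mathcal F'$ and $\mathcal F$. With (R1), this gives $\dim\mathcal F'=N$ and $\dim\mathcal F=N+j(m+p)$. Local minimizers on $\mathcal F$ pull back under $\Phi$, so Theorem 2.3 gives the upper bound. Theorem 2.3 and Lemma A.1 give the lower bound. The last assertion follows by taking $\Phi(B)\subseteq U$ and using $\operatorname{dist}(\Phi,\mathcal F')=O(|v|)$ on $B$. ∎

## C Proof for Lightning Self-Attention

We use the following facts for $t>1$ (Ribot et al., 2026, Lemma D.3 and the proof of Proposition D.7; see also Henry et al., 2025). If $\operatorname{rank}A\ge2$ and $V\ne0$, then the fiber of $\phi$ through $(A,V)$ is the orbit $\{(\mu A,V/\mu):\mu\ne0\}$, and $\ker d\phi$ is the tangent line to this orbit.

**Proof of Theorem 4.1.** Normalize $\|V\|=1$. The bilinear map $\phi$ is nonzero on pairs of nonzero matrices, so $\|\phi(A,V)\|$ is comparable to $\|A\|$. The normalized map is therefore proper, and $\mathcal X_a$ is closed. By the facts above, near $f_0$ the set $\mathcal X_d$ is a submanifold with coordinates $(A,V)$, in which $\mathcal X_a$ and $\mathcal X_s$ are given by their rank constraints. In particular, $\mathcal X_s$ is smooth near $f_0$, of codimension $(d-s)^2$ in $\mathcal X_d$. The same description of the fibers gives $\dim\mathcal X_a=\dim\mathcal X_d-(d-a)^2$.

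*Upper bound.* Let $f=\phi(A,V)\in S_\varepsilon$ be a local minimizer, and let $G$ be the gradient of the loss in $A$. The gradient in $V$ vanishes. If $\operatorname{rank}A<a$, then every rank-one perturbation is allowed, so $G=0$.

Otherwise we use a standard argument from low-rank optimization (cf. Ha et al., 2020). Let $\sigma xy^\top$ be the last nonzero term in the singular value decomposition of $A$, so that $\sigma=O(\varepsilon)$. For unit vectors $x',y'$, the curve
$$A(\tau)=A-\sigma xy^\top+\sigma(x+\tau x')(y+\tau y')^\top$$
has rank at most $a$. The second derivative of the loss along it at $\tau=0$ is $2\sigma\,x'^\top Gy'+O(\sigma^2)$, and is nonnegative. Hence $\|G\|=O(\varepsilon)$.

In both cases, the projection of $h-f$ onto $T_f\mathcal X_d$ is $O(\varepsilon)$. Choose a point $f'$ within $O(\varepsilon)$ of $f$ in a fixed ε-net of $\mathcal X_s$ near $f_0$. The projection of $h-f'$ onto $T_{f'}\mathcal X_d$ is then $O((1+\|h\|)\varepsilon)$. As in Appendix A, this condition has measure $O(\varepsilon^{\dim\mathcal X_d})$. The net has $O(\varepsilon^{-\dim\mathcal X_s})$ points, so $P^{\rm loc}_U(\varepsilon)=O(\varepsilon^{(d-s)^2})$.

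*Lower bound.* Let $\pi$ be the nearest-point projection onto $\mathcal X_d$, which is a submersion near $f_0$. For $h$ and $f\in\mathcal X_d$ sufficiently close to $f_0$,
$$\tfrac12\|f-\pi(h)\|^2\le\ell_h(f)-\ell_h(\pi(h))\le2\|f-\pi(h)\|^2 .$$
The targets in a small fixed ball around $f_0$ with $\operatorname{dist}(\pi(h),\mathcal X_s)\le\varepsilon/3$ have measure $\asymp\varepsilon^{(d-s)^2}$. For each of them, a global minimizer $f$ on $\mathcal X_a$ exists and lies within $2\|h-f_0\|$ of $f_0$. Comparing $f$ with the point of $\mathcal X_s$ nearest to $\pi(h)$ gives $\|f-\pi(h)\|\le2\varepsilon/3$, so $f\in S_\varepsilon$. Thus $P^{\rm loc}_U(\varepsilon)\ge P_U(\varepsilon)\gtrsim\varepsilon^{(d-s)^2}$. ∎
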